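# The Cryptologic Limit equals one under the Deep Random assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

De Valroger's Deep Random assumption obliges a passive opponent to use a symmetric posterior distribution whenever the set of possible posteriors is symmetric. The Cryptologic Limit $C$ is the supremum of the secrecy advantage per public bit of a key exchange under this assumption. De Valroger's main theorem states that $C>0$, and he asked for the exact value. We prove that $C=1$. The limit is approached by a two-message protocol, uniformly over his class of distributions on $n$ bits.

We also consider a stronger opponent, who keeps the whole symmetric posterior instead of its mean. Suppose that the distributions have min-entropy at least $\kappa$, where $\kappa$ is at most a small constant fraction of $n$. Suppose also that the key has at most $n$ bits, is computed from one sample and the transcript, and is shared with error at most $n^{-2}$. The best advantage obtainable from $Q\ge16\log n$ public bits is then $\min\{Q,(Q+\kappa)/2,n\}+O(\log n)$.

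These results hold inside the Deep Random model. They give no security against an opponent who disregards the assumption and knows how the partners' independent generators work.

Two partners with independent private data cannot agree on a secret key over a public channel if the opponent can perform Bayesian inference [5, 6]. Deep Random secrecy [1] proposes to avoid this obstacle by hiding the probability distributions themselves, and by restricting inference through a symmetry principle inspired by Jaynes [7]. We determine how much secrecy this restriction grants.

## I. Introduction

**Earlier work**

The model, a first protocol and the statement $C>0$ are in [1], whose Section V poses the problem of determining $C$. Simulations with emulated generators and three opponent strategies gave the estimate $C\gtrsim0.76\cdot10^{-6}$ [2]. The optimized protocol of [3] spends $6n^2$ public bits on $n^2$ raw bits, before reconciliation and privacy amplification, so its rate is at most $1/6$. We know of no earlier determination of $C$. We use the definitions of [1], which are restated in [2, 3], and none of its proofs.

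**The security model**

Let $U=\{0,1\}^n$, and let $\Delta$ be the set of distributions on $U$. A class $D\subset\Delta$ is public. The Deep Random Generators of the partners $A$ and $B$ give them hidden distributions $\Phi,\Phi'\in D$. They draw independent samples $u\sim\Phi$ and $v\sim\Phi'$, and have independent private coins.

Each message depends on the earlier messages and on the sender's distribution, sample and coins. Dependence on the distribution also occurs in [1], where $A$ publishes a permutation computed from $\Phi$. The transcript $T$ belongs to a prefix-free set of strings of at most $Q$ bits, and the opponent sees all of it.

The key of $A$ is a function $X=X(u,T)\in\{0,1\}^m$. Partner $B$ computes an estimate $Y$ from everything he holds. The protocol has *error at most $\delta$* if $P(X\ne Y)\le\delta$ for every pair $(\Phi,\Phi')\in D^2$.

**The Deep Random assumption**

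For a transcript $t$, let $D_t$ be the set of conditional distributions of $u$ given $T=t$, over all pairs $(\Phi,\Phi')$ that can produce $t$. Define $D'_t$ in the same way for $v$. A group $G$ of permutations of $U$, which may depend on $t$, is *acceptable* if each of these two sets

- $(C1)$ is stable under $G$, and
- $(C2)$ contains every $G$-invariant distribution.

The assumption says that the opponent chooses a $G$-invariant distribution $\varphi_t$ for each $t$, and outputs
$$Z(t)=E_{u\sim\varphi_t}[X(u,t)].\tag{A}$$
We call such a $Z$ a *strategy*. A *strong strategy* outputs the entire distribution of $X(u,t)$ under $u\sim\varphi_t$. This notion is not in [1]. It covers the mean, the mode and every other statistic of that distribution.

**Secure protocols and the Cryptologic Limit**

The advantage of a protocol $\mathcal P$ is
$$R(\mathcal P,G)=\inf_{\Phi,\Phi'\in D}\ \inf_Z\ \big(H(X|Z)-H(X|Y)\big),$$
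where $Z$ ranges over strategies. Using strong strategies defines $R^+(\mathcal P,G)\le R(\mathcal P,G)$.

Following [1], $\mathcal P$ is an *Information Theoretically Secure Protocol* (ITSP) if it satisfies two conditions.

- $(P)$ $R(\mathcal P,G)>0$ for some acceptable $G$.
- $(P')$ There is $\alpha'>0$ with the following property. For any $\psi\in D$, let $Z=E[X|T]$ be computed as if $\Phi=\Phi'=\psi$. Then some $\Psi\in D$ gives $H(X|Z)-H(X|Y)\ge\alpha'$ when $\Phi=\Phi'=\Psi$.

The Cryptologic Limit $C$ is the supremum of $R/Q$ over ITSPs, with their classes $D$, and over acceptable groups. Let $C^+\le C$ be the same supremum for $R^+/Q$. Our lower bounds hold for the worst pair $(\Phi,\Phi')$, and the upper bound $1$ holds for every pair. The value of $C$ is therefore the same if one averages over pairs.

**Results**

We show that $C=C^+=1$. The protocol satisfies $H(X|Z)=H(X)$ exactly, and needs no reconciliation phase. Against strategies (A), its rate tends to $1$ on the whole class $\zeta(\alpha)$ used in [1]. Against strong strategies, we find the cost of a reliable key on the subclass of min-entropy at least $\kappa$, under the restrictions given in the abstract. Up to a logarithmic term, the first $\kappa$ key bits cost one public bit each, and further key bits cost two.

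The construction also exposes a weakness of the assumption. Our protocol often transmits the key in readable form, and rule (A) forbids the opponent to read it.

Section II introduces notation and tools. Section III presents the protocol and its guarantees. Section IV gives the upper bounds and discusses generators, and Section V deduces the value of $C$. The longer proofs are in Annexes 1 and 2.

## II. Notations and first considerations

Logarithms are in base 2, and $h$ is the binary entropy function. Two distributions are *$\delta$-close* if their total variation distance is at most $\delta$. For a key length $m$ and $0<\delta\le1/2$, put
$$\lambda=h(\delta)+\delta m.$$

The next two facts are standard. The first underlies [5, 6].

**Proposition 1.** *If the private data of $A$ and $B$ are independent, then they are independent given $T$. In particular $H(X|T)\le H(X|Y)$.*

■ Given the private data, the probability of a transcript is a product of one factor per message. Each factor involves the data of one partner only, so conditioning preserves independence. Hence $H(X|T)=H(X|T,Y)\le H(X|Y)$. ∎

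**Proposition 2.**

*(i) If $P(X\ne Y)\le\delta$, then $H(X|Y)\le\lambda$.*

*(ii) Let $r$ be uniform on a finite set, and let $W\in\{0,1\}^\nu$ with $\nu\le m$. If $(r,W)$ is $\delta$-close to uniform, then $H(W|r)\ge\nu-\lambda$.*

■ Part (i) is Fano's inequality. For (ii), couple $W$ with a uniform $W^*$ independent of $r$, so that $P(W\ne W^*)\le\delta$. Then $\nu=H(W^*|r)\le H(W|r)+H(W^*|W)$, and the last term is at most $\lambda$. ∎

**The classes of distributions**

Let $n$ be even. For a set $J$ of $n/2$ coordinates, let $|u_J|$ be the number of ones of $u$ in $J$, and put
$$c(\Phi,J)=\frac4{n^2}E_{u\sim\Phi}\big[\,|u_J|\,|u_{\bar J}|\,\big].$$
Let $c_+(\Phi)$ and $c_-(\Phi)$ be its maximum and minimum over $J$. The class of [1] and its subclasses of given min-entropy are
$$\zeta(\alpha)=\{\Phi: c_+(\Phi)-c_-(\Phi)\ge\sqrt\alpha\},\qquad \zeta_\kappa(\alpha)=\{\Phi\in\zeta(\alpha):\max_u\Phi(u)\le2^{-\kappa}\}.$$
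Thus $\zeta_0(\alpha)=\zeta(\alpha)$.

**Standing hypotheses.** We fix $0<\alpha<1/16$ and $0<\beta<1/4-\sqrt\alpha$. The even integer $n$ is large enough in terms of $\alpha$ and $\beta$. We put $\kappa_0=\lfloor\beta n\rfloor$. Unless stated otherwise, $D=\zeta_\kappa(\alpha)$ for an integer $0\le\kappa\le\kappa_0$.

For $\eta\in\{0,1\}^{n-\nu}$, let $\Psi_{\nu,\eta}$ be uniform on the subcube $\{0,1\}^\nu\times\{\eta\}$. Call $\eta$ *balanced* if its weight is within $n^{2/3}$ of $(n-\nu)/2$.

**Lemma 1 (subcubes).** *Let $0\le\nu\le\kappa_0+1$. At least half of the strings $\eta$ are balanced. For each of them, $c_+(\Psi_{\nu,\eta})-c_-(\Psi_{\nu,\eta})>\sqrt\alpha$.*

Fix one balanced $\eta$ for $\nu=\kappa_0+1$, and write $\Psi_0=\Psi_{\kappa_0+1,\eta}$.

**Two tools**

Choose integers $\tau\ge1$ and $1\le k\le n$, and set
$$\delta=2^{-\tau},\qquad d=\lceil\log n\rceil+2\tau,\qquad \ell=\lceil\log n\rceil+\tau+1.$$

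**Lemma 2 (labels).** *There are $0<\varepsilon\le\delta/4$ and a map giving each $\Phi\in D$ a label*
$$(s,p,q,\varphi)\in\{0,1\}\times\{0,1\}^k\times\mathbb F_{2^\ell}\times\Delta$$
*with these properties:*

*(i) $\varepsilon\varphi(u)\le\Phi(u)$ for all $u$;*

*(ii) every such quadruple is the label of some $\Phi\in\zeta_{\kappa_0}(\alpha)$ that is $\delta$-close to $\Psi_0$.*

**Lemma 3 (extraction).** *There are permutations $\pi_{r_1}$ of $U$, indexed by $r_1\in\{0,1\}^d$, such that the following holds for all $1\le\nu\le n-2\tau$. If $u$ has min-entropy at least $\nu+2\tau$, and $r_1$ is uniform and independent of $u$, then $r_1$ together with the first $\nu$ bits of $\pi_{r_1}(u)$ is $\delta$-close to uniform.*

Lemma 3 is the usual probabilistic construction of an extractor (see [12]), carried out with permutations.

Finally, cut $p\in\{0,1\}^k$ into blocks $p_1,p_2,\ldots\in\mathbb F_{2^\ell}$, padding with zeros. For $q,\rho\in\mathbb F_{2^\ell}$, define
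$$f_\rho(p,q)=q+p_1\rho+p_2\rho^2+\cdots.$$
This is the standard polynomial fingerprint, masked in the manner of Wegman and Carter [13].

## III. Presentation of the protocol and its secrecy

The protocol has a key length $1\le m\le n$, a length $k\in\{1,m\}$, a mask length $0\le\mu\le m$, and an accuracy parameter $\tau$. The maps of Lemmas 2 and 3 are public.

For $w\in\{0,1\}^k$, let $\hat w\in\{0,1\}^m$ be $w$ repeated $m/k$ times. For $r=(r_1,r_2)\in\{0,1\}^d\times\{0,1\}^\mu$, put
$$g(w,r)=\hat w\oplus(0^{m-\mu},r_2).$$
For fixed $r$, this is injective in $w$.

***Step 1 – Generation.*** *$A$ obtains $\Phi$, computes its label $(s,p,q,\varphi)$, and draws $u\sim\Phi$. $B$ obtains $\Phi'$, computes its label $(s',p',q',\varphi')$, and draws $v\sim\Phi'$.*

***Step 2 – Decoy decision.*** *$A$ sets $a=1$ with probability $\varepsilon\varphi(u)/\Phi(u)$, and $a=0$ otherwise. $B$ sets $b=1$ with probability $\varepsilon\varphi'(v)/\Phi'(v)$, and $b=0$ otherwise.*

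***Step 3 – Comparison.*** *If $b=0$, $B$ draws a uniform $\rho\in\mathbb F_{2^\ell}$ and publishes $j=(s',\rho,f_\rho(p',q'))$. If $b=1$, he publishes $1-s'$ followed by $2\ell$ uniform bits. $A$ reads the second field of $j$ as $\rho$. She sets $\chi=1$ if the third field equals $f_\rho(p,q)$, and $\chi=0$ otherwise.*

***Step 4 – Transmission.*** *$A$ draws a uniform $r=(r_1,r_2)$, and lets $w$ be the first $k$ bits of $\pi_{r_1}(u)$. If $a=0$, she publishes $i=(s,r,\chi,w\oplus\chi p)$. If $a=1$, she publishes $(1-s,r)$ followed by $k+1$ uniform bits.*

***Step 5 – Output.*** *$A$ outputs $X=g(w,r)$. $B$ reads the last two fields of $i$ as $(\tilde\chi,\tilde w)$, and outputs $Y=g(\tilde w\oplus\tilde\chi p',r)$.*

The key is a function of $u$ and the public string $r$, as the model requires. The number of public bits is
$$Q=k+\mu+d+2\ell+3=k+\mu+3\lceil\log n\rceil+4\tau+5.\tag{1}$$

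**The role of each step**

Call the first bit of a message its *tag*. A decoy is sent with probability exactly $\varepsilon$, so decoys hardly affect agreement. However, any message can be explained as a decoy from a distribution with the opposite value of $s$. Under that explanation the posterior of the sample is $\varphi$, which can be any distribution. Every group is therefore acceptable, and this gives $(P)$.

The tag also gives $(P')$. An opponent who assumes the wrong value of $s$ takes every regular message for a decoy.

The permutation $\pi_{r_1}$ makes the first $m-\mu$ key bits nearly uniform, and the mask $r_2$ makes the others uniform. The comparison and the pad $p$ are needed only for Theorem 3.

**Theorem 1.** *Under the standing hypotheses, the protocol has error at most $\delta$, and the group $G$ of all permutations of $U$ is acceptable at every transcript.*

*(a) Take $k=m$ and $\mu=\min\{m,\max\{0,m-\kappa+2\tau\}\}$. Then every strong strategy is constant, and*
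$$R^+(\mathcal P,G)\ge m-2\lambda,\qquad Q\le\max\{m,2m-\kappa\}+3\lceil\log n\rceil+6\tau+5.$$

*(b) Take $k=1$ and $\mu=m$. Then, even for $D=\zeta(\alpha)$, every strategy (A) is constant, and*
$$R(\mathcal P,G)\ge m-\lambda,\qquad Q=m+3\lceil\log n\rceil+4\tau+6.$$

Part (b) has exactly the class and the opponent of [1]. It relies on the fact that (A) retains only a mean, and part (a) does not. The assumption is also stated in [1] with groups acting on the values of $X$, and part (a) holds for that form too.

In both cases
$$H(X|Z)-H(X|Y)\ge\Big(1-\frac{\lambda}{m-\lambda}\Big)H(X)$$
when $\lambda<m$. Since $\lambda\to0$ as $\tau$ grows, the security property $(SP)$ of [1] holds directly.

For the next two theorems, let $k_0=\min\{k,\kappa_0-2\tau\}$, and assume $k_0\ge1$.

**Theorem 2.** *Let $\psi\in D$, and let $Z$ be the conditional distribution of $X$ given $T$, computed as if $\Phi=\Phi'=\psi$. It may be defined arbitrarily on transcripts that are impossible for this pair. There is $\Psi\in D$ such that, when $\Phi=\Phi'=\Psi$,*
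$$H(X|Z)-H(X|Y)\ge k_0-3\lambda.$$
*In particular, $(P')$ holds if $\lambda<1/3$.*

The next statement does not use the Deep Random assumption. It shows that no single decoding rule recovers the key for all distributions.

**Theorem 3.** *For every function $z$ of the transcript there is $\Psi\in D$ such that, when $\Phi=\Phi'=\Psi$,*
$$P(z(T)=X)\le2^{-k_0}+3\delta.$$

In Theorem 3, as in $(P')$, both partners receive the same distribution, chosen after the opponent's rule. The proof uses that distribution as a shared secret.

**Parallel with dilation**

Conditioning can enlarge a set of probabilities, whatever observation is made. Seidenfeld and Wasserman [8] call this *dilation*. It is known for $\varepsilon$-contamination models, which Lemma 2 uses, and it can erase all prior information [9]. The related failure to learn from noisy observations is studied in [10]. De Cooman and Miranda [11] stress the difference between a symmetric set of distributions and a set of symmetric distributions. Rule (A) passes from the first to the second.

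Our protocol applies these known phenomena. It forces complete dilation at every transcript for one public bit per partner, while keeping the key reliable and nearly uniform throughout $D$.

## IV. Discussion of what Deep Random generation can provide

**The entropy of the generator**

The extra cost of $m-\kappa$ bits in Theorem 1(a) cannot be avoided, however many rounds are used.

**Theorem 4.**

*(a) For every class $D$, protocol, pair $(\Phi,\Phi')$ and function $Z$ of the transcript,*
$$H(X|Z)-H(X|Y)\le Q.$$

*(b) Under the standing hypotheses, let $\mathcal P$ be any protocol for $\zeta_\kappa(\alpha)$ with key $X(u,T)\in\{0,1\}^m$ and error at most $\delta\le1/2$. For every acceptable $G$,*
$$R^+(\mathcal P,G)\le\min\Big\{n,\ \frac{Q+\kappa+\lambda+1}2\Big\}.$$

**Corollary 1.** *Under the standing hypotheses, let $Q\ge16\log n$. Consider the ITSPs for $\zeta_\kappa(\alpha)$ with at most $Q$ public bits, at most $n$ key bits and error at most $n^{-2}$. The supremum of their advantage $R^+$ is*
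$$\min\Big\{Q,\ \frac{Q+\kappa}2,\ n\Big\}+O(\log n).$$

■ Here $\lambda=o(1)$, so Theorem 4 gives the upper bound. For the lower bound, take $\tau=\lceil2\log n\rceil$ and $Q'=Q-3\lceil\log n\rceil-6\tau-5$. For large $n$ we have $Q'\ge2$. Put
$$m=\lfloor\min\{Q',(Q'+\kappa)/2,n\}\rfloor.$$
Then $m\ge1$ and $\max\{m,2m-\kappa\}\le Q'$. Theorem 1(a) gives $R^+\ge m-o(1)$ with at most $Q$ public bits, and Theorem 2 gives $(P')$. ∎

In particular, on the unrestricted class $\zeta(\alpha)$, the optimal rate of these protocols against strong strategies tends to $1/2$ when $Q/\log n\to\infty$ and $Q\le2n$.

**A generator cannot enforce the assumption**

The following is the impossibility argument of Maurer [5] and of Ahlswede and Csiszár [6], applied to generators.

**Proposition 3.** *Let a protocol have error at most $\delta\le1/2$. Suppose that $\Phi$ and $\Phi'$ are drawn independently, according to any two probability laws on $D$. Then $H(X|T)\le\lambda$, and an opponent who knows these laws can guess $X$ with probability at least $1-\delta$.*

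■ Count $\Phi$ and $\Phi'$ among the private data. Propositions 1 and 2 give the entropy bound. By conditional independence,
$$P(X=Y|t)=\sum_xP(X=x|t)P(Y=x|t)\le\max_xP(X=x|t).$$
The opponent outputs a maximizing $x$. ∎

This applies to our protocol, and to those of [1–3] once they are made reliable.

It also shows why the order of operations in (A) matters. An informal account of the model [4] symmetrizes before conditioning. Suppose that $D$ is stable under $G$, and that the opponent averages each partner's prior over $G$ separately before applying Bayes' rule. He then has the posterior of Proposition 3 for distributions drawn uniformly from their orbits. For some pair in those orbits, this posterior leaves at most $\lambda$ bits of uncertainty about $X$. Our positive results concern the form given in [1–3], where symmetry is imposed after conditioning.

## V. Conclusion and further directions

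**Theorem.** *Under the Deep Random assumption, $C=C^+=1$. The value of $C$ remains $1$ if the class of distributions is required to be $\zeta(\alpha)$, for any fixed $0<\alpha<1/16$.*

■ Theorem 4(a) gives $C^+\le C\le1$. Take $\tau=\lceil2\log n\rceil$, so that $\lambda=o(1)$. Theorem 1(a), with $m=\kappa=\kappa_0$, gives $R^+/Q\ge1-O((\log n)/n)$. Theorem 1(b), with $m=n$ and $\kappa=0$, gives the same bound for $R/Q$ on $\zeta(\alpha)$. Both protocols satisfy $(P')$ by Theorem 2. Let $n\to\infty$. ∎

This answers the question of [1]. Together with Proposition 3, it shows that a high rate under the assumption is no evidence of practical security.

We make no claim of computational efficiency, since the labels require very precise knowledge of $\Phi$ and the permutations are not explicit. It remains open whether the $O(\log n)$ term in Corollary 1 is needed, and what the trade-off is for classes that contain no subcubes.

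## VI. Annex 1: Proofs of Theorems 1, 2 and 3

### The three lemmas

**Proof of Lemma 1.**

■ By Chebyshev's inequality, the proportion of unbalanced strings is at most $(n/4)/n^{4/3}\le1/2$. Let $\eta$ be balanced.

Choose $\bar J$ to contain as few ones of $\eta$ as possible. It contains at most $n^{2/3}$ of them, so $E|u_{\bar J}|\le\nu/2+n^{2/3}$. Since $|u_J|\le n/2$,
$$c_-\le\nu/n+2n^{-1/3}.$$

Now choose $J$ uniformly at random. Given two distinct coordinates, the first lies in $J$ and the second in $\bar J$ with probability at least $1/4$. Also, the weight $|u|$ has mean at least $n/2-n^{2/3}$. Hence
$$c_+\ge\frac{E[\,|u|(|u|-1)\,]}{n^2}\ge\frac14-n^{-1/3}-\frac1n.$$
Thus $c_+-c_-\ge1/4-\beta-3n^{-1/3}-2/n$, which exceeds $\sqrt\alpha$ for large $n$. ∎

**Proof of Lemma 2.**

■ The functions $c_\pm$ are continuous, the inequality in Lemma 1 is strict, and $\max\Psi_0=2^{-\kappa_0-1}$. So there is $0<\gamma\le\delta$ such that every distribution $\gamma$-close to $\Psi_0$ lies in $\zeta_{\kappa_0}(\alpha)\subset D$.

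Number the triples $(s,p,q)$ by $\theta=0,\ldots,L-1$, and put $\varepsilon=\gamma/(2L)\le\delta/4$. Choose $u_0$ outside the support of $\Psi_0$, and let $\mathbf 1_{u_0}$ be the point mass at $u_0$. For $\varphi\in\Delta$, define
$$\Phi_{\theta,\varphi}=\big(1-(2\theta+1)\varepsilon\big)\Psi_0+2\theta\varepsilon\,\mathbf 1_{u_0}+\varepsilon\varphi.$$
This distribution is $\gamma$-close to $\Psi_0$ and dominates $\varepsilon\varphi$. Its value at $u_0$ lies in $[2\theta\varepsilon,(2\theta+1)\varepsilon]$. These intervals are disjoint, so the distribution determines $\theta$, and then $\varphi$.

Label $\Phi_{\theta,\varphi}$ by triple number $\theta$ together with $\varphi$. Give every other $\Phi\in D$ the label $(0,0,0,\Phi)$. ∎

**Proof of Lemma 3.**

■ Choose the permutations independently and uniformly. Fix $\nu$, and put $K=2^{\nu+2\tau}$ and $M=2^{d+\nu}$. A distribution of min-entropy at least $\log K$ is a mixture of uniform distributions on sets of size $K$ [14]. It suffices to treat these.

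Fix a set $S\subset U$ of size $K$, and a test set $V\subset\{0,1\}^{d+\nu}$. Count the pairs $(r_1,u)$ with $u\in S$ whose output, consisting of $r_1$ and the first $\nu$ bits of $\pi_{r_1}(u)$, lies in $V$. This count is a sum of $2^d$ independent hypergeometric variables, and has mean $K2^d|V|/M$.

Sampling without replacement has a moment generating function no larger than sampling with replacement [15, Theorem 4]. Hoeffding's bound therefore applies. The count exceeds its mean by more than $\delta K2^d$ with probability at most
$$\exp(-2\delta^2K2^d)=e^{-2M}.$$

There are $2^M$ test sets and at most $2^{nK}\le2^M$ sets $S$. As $M\ge8n$, a union bound over $S$, $V$ and $\nu$ gives a failure probability of at most $n(4/e^2)^{8n}<1$. ∎

### The possible posteriors

**Proposition 4.** *Let $t=(j,i)$ be any pair of strings of the prescribed lengths. If $s$ differs from the tag of $i$ and $s'$ differs from the tag of $j$, then $t$ has positive probability, and the posterior of $(u,v)$ is $\varphi\otimes\varphi'$. Consequently $D_t=D'_t=\Delta$.*

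■ These tags can occur only when $a=b=1$. In that case all the other public bits are uniform and independent of $(u,v)$. By Step 2,
$$P(u,v,t)=\varepsilon\varphi(u)\,2^{-(d+\mu+k+1)}\cdot\varepsilon\varphi'(v)\,2^{-2\ell}.$$
Normalizing gives the first assertion. By Lemma 2(ii), all choices of $\varphi$ and $\varphi'$ occur with the required $s$ and $s'$. ∎

### Proof of Theorem 1

■ *Error.* We have $P(a=1)=P(b=1)=\varepsilon$. If $a=b=0$, then $Y=X$ unless $\chi=1$ and $p\ne p'$. When $p\ne p'$, the difference $f_\rho(p,q)-f_\rho(p',q')$ is a nonzero polynomial in $\rho$ of degree at most $n$. It vanishes with probability at most $n2^{-\ell}\le\delta/2$. The error is thus at most $2\varepsilon+\delta/2\le\delta$. By Proposition 2, for every pair of distributions,
$$H(X|Y)\le\lambda.\tag{2}$$

*Acceptability.* By Proposition 4, $D_t=D'_t=\Delta$. The full permutation group $G$ therefore satisfies $(C1)$ and $(C2)$. Its only invariant distribution is the uniform one. When $u$ is uniform, so is $w$ for every fixed $r$, because $\pi_{r_1}$ is a permutation.

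*Part (a).* Here $g(\cdot,r)$ is a bijection of $\{0,1\}^m$. At every transcript, a strong strategy must therefore output the uniform distribution on $\{0,1\}^m$. Hence $H(X|Z)=H(X)$.

Let $\nu=m-\mu$. Either $\nu=0$ or $\nu+2\tau\le\kappa$. For every $\Phi\in D$, Lemma 3 shows that the first $\nu$ bits of $X$ are $\delta$-close to uniform. The mask $r_2$ makes the remaining bits uniform and independent of these. So $X$ is $\delta$-close to uniform, and $H(X)\ge m-\lambda$ by Proposition 2(ii).

With (2), this gives $R^+\ge m-2\lambda$. The bound on $Q$ follows from (1) and from $m+\mu\le\max\{m,2m-\kappa\}+2\tau$.

Moreover, $u\mapsto X(u,t)$ is onto, so every distribution on $\{0,1\}^m$ is a possible posterior of $X$. If the groups act on the values of $X$, the full permutation group is again acceptable and gives the same constant strategy.

*Part (b).* The mask makes $X$ exactly uniform for every $\Phi$. For fixed $t$ and uniform $u$, the key is $r_2$ or its complement, each with probability $1/2$. So every strategy (A) equals $(1/2,\ldots,1/2)$, and $H(X|Z)=m$. Now use (1) and (2). ∎

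### Proof of Theorem 2

■ By Lemma 2, choose $\Psi\in\zeta_{\kappa_0}(\alpha)$ whose bit $s$ differs from that of $\psi$. Run the protocol with $\Phi=\Phi'=\Psi$. The event $\mathcal E=\{a=b=0\}$ has probability at least $1-\delta$.

On $\mathcal E$, both tags differ from the bit $s$ of $\psi$. By Proposition 4, the opponent's posterior for $u$ is then the fixed distribution $\varphi$ in the label of $\psi$. The key depends only on $u$ and $r$, so on $\mathcal E$ the value of $Z$ is a function of $r$. Therefore
$$H(X|Z)\ge P(\mathcal E)\,H(X|Z,\mathcal E)\ge P(\mathcal E)\,H(X|r,\mathcal E).$$
Conditioning on the indicator of $\mathcal E$ also gives
$$H(X|r)\le h(\delta)+P(\mathcal E)\,H(X|r,\mathcal E)+\delta m.$$
Thus $H(X|Z)\ge H(X|r)-\lambda$.

Since $g(\cdot,r)$ is injective, $H(X|r)=H(w|r)$. Lemma 3 and Proposition 2(ii), applied to the first $k_0$ bits of $w$, give $H(w|r)\ge k_0-\lambda$. Subtracting (2) proves the inequality.

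The conditional mean is a function of $Z$, so the inequality holds for it too. This gives $(P')$. ∎

### Proof of Theorem 3

■ For each $(p,q)$, Lemma 2 provides $\Psi_{p,q}\in D$ that has label $(0,p,q,\Psi_0)$ and is $\delta$-close to $\Psi_0$. Draw $(p,q)$ uniformly, and give both partners $\Psi_{p,q}$.

Compare this with an ideal experiment that has the same labels, but in which $a=b=0$ and $u\sim\Psi_0$ independently of $(p,q)$. The two experiments can be coupled so that their values of $(X,T)$ differ with probability at most $\delta+2\varepsilon\le2\delta$.

In the ideal experiment the messages are
$$j=(0,\rho,f_\rho(p,q)),\qquad i=(0,r,1,w\oplus p).$$
For fixed $(u,r,\rho)$, the map $(p,q)\mapsto(w\oplus p,f_\rho(p,q))$ is a bijection. The transcript therefore consists of $r$ and of data independent of $(u,r)$.

A correct guess of $X$ determines the first $k_0$ bits of $w$. By Lemma 3, these can be guessed from $r$ with probability at most $2^{-k_0}+\delta$.

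In the real experiment, the average over $(p,q)$ of $P(z(T)=X)$ is thus at most $2^{-k_0}+3\delta$. At least one $\Psi_{p,q}$ meets this bound. ∎

## VII. Annex 2: Proof of Theorem 4

■ *Part (a).* By Proposition 1,
$$H(X|Z)-H(X|Y)\le H(X)-H(X|T)\le H(T)\le Q.$$

*Part (b).* Write $R^+=R^+(\mathcal P,G)$. The uniform distribution on $U$ is invariant under every group. So the opponent may always use the strong strategy $Z=\Lambda_T$, where
$$\Lambda_t(x)=2^{-n}\,\#\{u:X(u,t)=x\}.$$

Fix any $\Phi'\in D$. Draw $\eta$ uniformly from the balanced strings of length $n-\kappa$, and give $A$ the distribution $\Psi_{\kappa,\eta}$. It belongs to $D$ by Lemma 1. All entropies below refer to this mixed experiment.

The sample $u$ is uniform on at least half of $U$, and it determines $\eta$. Hence
$$H(u)\ge n-1,\qquad H(u|\eta)=\kappa.$$
The private data of the partners are independent, and the error is at most $\delta$. So $H(X|T)\le\lambda$ by Propositions 1 and 2. Applying the definition of $R^+$ to each $\eta$ and averaging gives
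$$H(X|Z,\eta)\ge R^+.\tag{3}$$

By Gibbs' inequality, applied conditionally on $Z$,
$$E[-\log\Lambda_T(X)]\ge H(X|Z)\ge R^+.\tag{4}$$
Since $\Lambda_T(X)\ge2^{-n}$, this proves $R^+\le n$.

We now bound both terms of $H(T)=I(u;T)+H(T|u)$ from below.

*The transcript reveals information about the sample.* Given $T=t$ and $X=x$, the sample lies in a set of size $2^n\Lambda_t(x)$. By (4), $H(u|X,T)\le n-R^+$. As $X$ is a function of $(u,T)$,
$$H(u|T)=H(X|T)+H(u|X,T)\le\lambda+n-R^+.$$
Therefore
$$I(u;T)\ge R^+-\lambda-1.\tag{5}$$

*The transcript carries the randomness that the sample lacks.* By (3),
$$R^+\le H(X|\eta)\le H(u|\eta)+H(X|u)\le\kappa+H(T|u).\tag{6}$$

Adding (5) and (6) gives $Q\ge H(T)\ge2R^+-\kappa-\lambda-1$. ∎
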